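# Covariates as Repeated Measurements: Polynomial Rates for Additive Quantile Regression with Errors in the Dependent Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the outcome of a quantile regression is observed with normal error, the available corrections come with logarithmic convergence rates. We show that covariates can remove this barrier. We study a smooth, increasing quantile effect of a binary treatment on a bounded latent outcome, with two controls that enter additively and nonparametrically. The error distribution is unknown and may depend on the treatment and the rank. It needs only conditional mean zero and six bounded moments. For almost every pair of smooth control functions, in the sense of prevalence, a linear program in three conditional moments estimates the effect at interior quantiles at a polynomial rate. If the controls are ill-posed of degree $a\ge2$, the effect has $s\ge a+5$ derivatives, and the covariate distribution is known, the minimax rate is $n^{-s/(2s+4a)}$. Knowing that the error is normal with a given variance does not improve it. By contrast, with normal errors, Lipschitz quantile functions and $n^{o(1)}$ linear controls, no estimator has a polynomial rate in the supremum norm.

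Keywords: Measurement Error, Quantile Regression, Additive Models, Minimax Rates

## 1. Introduction

Additive noise in an outcome is harmless for least squares, but it biases quantile regression. Hausman, Luo and Palmer (2016), in work published as Hausman, Liu, Luo and Palmer (2021), showed that the bias can be removed without validation data when conditional quantiles are linear in a continuous regressor. Their rates are polynomial for ordinary smooth errors. For supersmooth errors, including the normal mixtures used in their computations, the bound is a power of $1/\log n$. Callaway et al. (2026) and Su (2026) build on their identification argument, and Su's rates again require ordinary smoothness. The logarithm agrees with the lower bounds for deconvolution (Carroll and Hall, 1988; Fan, 1991), so it looks like the unavoidable price of a smooth error.

This paper shows that it can be avoided. Let $D$ be a binary treatment, let $Z$ and $W$ be controls, and let $U$ be the latent rank. We consider

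$$Y=\alpha(U)+D\beta(U)+m_1(Z,U)+m_2(W,U)+\varepsilon. \tag{1.1}$$

Without $\varepsilon$, this is an additive quantile model of the kind studied by Horowitz and Lee (2005), imposed at all quantiles. We assume that the latent outcome is bounded and that $\beta$ is increasing with $s\ge2$ derivatives. The distribution of $\varepsilon$ is unknown and may depend on $(U,D)$, subject to a zero conditional mean and a bounded sixth moment. There are three main results.

First, suppose that $Z$ and $W$ are scalar and the covariate density is bounded below. For almost every pair $(m_1,m_2)$ of $C^s$ functions, one estimator recovers $\beta$ at interior quantiles at a polynomial rate. The rate is uniform over $\beta$ and over the error distribution (Theorem 2). Within this generic class, and for a $C^2$ intercept, the first three conditional moments of $Y$ identify the whole latent quantile function (Theorem 1).

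Second, we find the optimal rate under a link condition of the type used for ill-posed problems. If the controls have degree of ill-posedness $a\ge2$, if $s\ge a+5$, and if the covariate distribution is known, the minimax rate for $\beta(\tau)$ is

$$n^{-s/(2s+4a)}.$$

It is attained without knowledge of the error distribution, and it cannot be improved when the error is known to be $\mathcal N(0,\sigma^2)$ (Theorems 3 and 4). The exponent does not involve the error, and it tends to $1/2$ as $s$ grows.

Third, the logarithm is real for linear specifications with Lipschitz quantile functions. With normal errors and a fixed number of linear controls, the minimax sup-norm error is at least a power of $1/\log n$, even if every parameter other than $\beta$ is known. A polynomial rate requires polynomially many linear controls (Theorem 5). The typical nonparametric model is therefore much easier than its linear special case.

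The mechanism is simple. The $(z,w)$ interaction in $E[Y^2\mid D,Z,W]$ equals $2E[m_1(z,U)m_2(w,U)]$. The three-way interaction in the third moment equals $6E[m_1(z,U)\beta(U)m_2(w,U)]$. Neither contains the error. We would have the same cross moments if the effects of $Z$ and $W$ were observed for each person, as two measurements of that person's rank. When those effects vary richly enough with the rank, linear combinations of them reproduce high-degree polynomials in $\beta(U)$, and high moments of $Y$ are never needed.

Several ingredients have precedents. Beran and Hall (1992) recover random-coefficient moments by regressing powers of the outcome. The closest antecedent is Chaganty and Liang (2013), who estimate a finite mixture of linear regressions from second and third moments. Their method needs linearly independent components and does not cover a continuum of ranks. Hu and Schennach (2008) identify a continuous latent variable by an operator decomposition, using several observed measurements. Anderson et al. (2014) show that dimension helps for generic finite Gaussian mixtures. For deconvolution with unknown noise, Gassiat et al. (2022) and Capitao-Miniconi et al. (2024) use multivariate or repeated observations and obtain logarithmic minimax rates. To our knowledge, the generic polynomial rate from a single outcome and the sharp exponent are new.

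The results rely on additivity. The exponent in the generic theorem is small and has not been optimized, and that theorem is not uniform over $(m_1,m_2)$. We do not provide distribution theory.

Section 2 presents the model and identification. Section 3 gives the generic rate, Section 4 the optimal rate, and Section 5 the result for linear models. Section 6 concludes, and the Appendix contains the proofs.

Notation: $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$, and $H^r$ is the Sobolev space on $[0,1]$. The $C^r$ norm is the largest supremum of a derivative of order at most $r$. Vectors are indexed from zero, $e_j$ is a coordinate vector, and $|\cdot|_1$ and $|\cdot|_\infty$ are the usual norms. We fix $\mathcal T=[\tau_0,1-\tau_0]$ with $0<\tau_0<1/2$. The constants $C$ and $c$ may change between lines and never depend on $n$, $M$ or $J$.

## 2. Model and Identification

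We observe $n$ independent copies of $(Y,X)$, where $X=(D,Z,W)$ and $Y=Q_X(U)+\varepsilon$. The rank $U$ is uniform on $[0,1]$ and independent of $X$. For $x=(d,z,w)$, the function

$$Q_x(u)=\alpha(u)+d\beta(u)+m_1(z,u)+m_2(w,u)$$

is nondecreasing in $u$. Thus $\beta(\tau)$ is the effect of the treatment on the $\tau$th conditional quantile of the latent outcome.

Fix reference probability measures $\nu_1$ and $\nu_2$ for $Z$ and $W$, and normalize $\int m_i(\cdot,u)\,d\nu_i=0$. Let $\nu$ be the product of the uniform distribution on $\{0,1\}$ with $\nu_1$ and $\nu_2$. Fix an integer $s\ge2$ and a constant $L\ge4$.

*Condition C1* (Properties of $\beta$). We have $\beta\in C^s[0,1]$, $\|\beta\|_{C^s}\le L$, $\beta'\ge1/L$ and $|\beta|\le1/2$.

*Condition C2* (Properties of $X$ and $Q$). The distribution of $X$ has a density $\pi_X\ge1/L$ with respect to $\nu$, and $|Q_x(u)|\le L$ for all $x$ and $u$.

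*Condition C3* (Properties of the error). The distribution of $\varepsilon$ given $(U,X)$ depends only on $(U,D)$. It has mean zero and sixth moment at most $L$.

The bound $1/2$ is a choice of units, and a decreasing effect is handled by recoding $D$. The covariates may be dependent. The two treatment arms may misreport in different ways.

### 2.1. Moments That Are Free of the Error

Let $p_1,\dots,p_J$ be bounded functions of $z$ with $\nu_1$-mean zero. Let $q_1,\dots,q_J$ be bounded functions of $w$ with $\nu_2$-mean zero. Put $p_0=q_0=1$ and $A_0=B_0=1$, and for $j\ge1$ define

$$A_j(u)=\int m_1(z,u)p_j(z)\,d\nu_1(z),\qquad B_j(u)=\int m_2(w,u)q_j(w)\,d\nu_2(w).$$

Write $Ac=\sum_jc_jA_j$ and $Bb=\sum_jb_jB_j$. Define two matrices by

$$G_{kj}=\langle B_k,A_j\rangle,\qquad \Gamma_{kj}=\langle B_k,\beta A_j\rangle,$$

and let $g_r(x)=E[Y^r\mid X=x]$.

**Lemma 1** (Error-Free Moments). *Assume C1–C3. Let $r\in\{0,1,2\}$ be the number of nonzero indices among $j$ and $k$. Then*

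$$G_{kj}=\frac1{r!}\iint g_r(0,z,w)\,p_jq_k\,d\nu_1d\nu_2,$$

$$\Gamma_{kj}=\frac1{(r+1)!}\iint\{g_{r+1}(1,z,w)-g_{r+1}(0,z,w)\}\,p_jq_k\,d\nu_1d\nu_2 .$$

*Proof.* See Appendix A.1. □

**Example 1.** Suppose for a moment that there are only $J+1$ latent types, and that both $(A_j)$ and $(B_j)$ are bases for functions of the type. Then $G^{-1}\Gamma$ represents multiplication by $\beta$, so its eigenvalues are the treatment effects. This is the familiar spectral argument for finite mixtures. With a continuum of ranks, no finite span is closed under multiplication by $\beta$, and another argument is needed.

We use a Chebyshev recursion, as in the kernel polynomial method for spectral densities (Weiße et al., 2006). Let $P_{-1}=0$, $P_0=1$ and $P_{k+1}(y)=2yP_k(y)-P_{k-1}(y)$. Then $P_k(\cos\theta)=\sin((k+1)\theta)/\sin\theta$, so C1 implies

$$\|P_k(\beta)\|_{C^r}\le C(k+1)^r,\qquad 0\le r\le s. \tag{2.1}$$

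The numbers $\mu_k=\langle1,P_k(\beta)\rangle$ determine the distribution of $\beta(U)$. Its quantile function is $\beta$.

A *path* is a list $c=(c^0,\dots,c^M)$ of vectors in $\mathbb R^{J+1}$ with $c^0=e_0$. Set $c^{-1}=0$, and for $0\le l<M$ define

$$\rho_l(c)=G(c^{l+1}+c^{l-1})-2\Gamma c^l,\qquad R_l(c)=Ac^{l+1}+Ac^{l-1}-2\beta Ac^l .$$

The vector $\rho_l$ is observable. The function $R_l$ is not.

**Lemma 2** (Recursion). *For every path, every vector $b$ and every $k\le M$,*

$$b'\rho_l(c)=\langle Bb,R_l(c)\rangle,\qquad Ac^k-P_k(\beta)=\sum_{l=0}^{k-1}P_{k-1-l}(\beta)R_l(c). \tag{2.2}$$

*Proof.* The first identity follows from the definitions. Both sides of the second solve $f_{k+1}=2\beta f_k-f_{k-1}+R_k$ with $f_{-1}=f_0=0$. □

### 2.2. Richness and Identification

In this subsection and in Section 3, $\nu_1$ and $\nu_2$ are Lebesgue measure on $[0,1]$. Let $\mathcal M$ be the Banach space of $m\in C^s([0,1]^2)$ with $\int m(z,u)\,dz=0$ for all $u$.

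Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, orthogonal to polynomials of degree less than $s$. For $J$ a power of two, take

$$p_j(z)=q_j(z)=J^{s+1}\psi(Jz-j+1),\qquad 1\le j\le J.$$

Taylor's theorem gives $|A_j|\le C\|m_1\|_{C^s}$ and $|B_j|\le C\|m_2\|_{C^s}$ for $j\ge1$. Put $\ell_J=(\log J)^6$.

**Definition 1** (Richness). A function $m_1\in\mathcal M$ is *rich* if the following holds for all sufficiently large $J$. For every $f$ with $\|f\|_{C^2}\le1$, there is a vector $c$ with

$$|c|_1\le\ell_J,\qquad \|Ac-f\|\le\ell_JJ^{-1/2}.$$

*Condition C4* (Richness). Both $m_1$ and $m_2$ are rich elements of $\mathcal M$.

A Borel set $\mathcal R\subset\mathcal M$ is *prevalent* if there is a compactly supported random element $\xi$ such that $P(m+\xi\in\mathcal R)=1$ for every $m\in\mathcal M$ (Hunt, Sauer and Yorke, 1992). In finite dimensions this means that the complement has Lebesgue measure zero. It is the sense in which we say "almost every."

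**Lemma 3** (Richness Is Generic). *The rich functions form a prevalent subset of $\mathcal M$. Hence C4 holds for almost every pair $(m_1,m_2)$.*

*Proof.* See Appendix A.1. □

Define the observable criterion

$$V(c)=\max_{k\le M}|c^k|_1+J^{1/2}\max_{l<M}|\rho_l(c)|_\infty. \tag{2.3}$$

The two controls play different roles. One guarantees that a path with small $V$ exists. The other guarantees that every such path gives the right answer.

**Lemma 4** (Stability). *Assume C1–C4. For all sufficiently large $J$ and all $M\ge1$:*

*(1) some path $\bar c$ has $V(\bar c)\le CM^2\ell_J$;*

*(2) for every path $c$, every $v\in C^2[0,1]$ and every $k\le M$,*

$$|\langle v,Ac^k-P_k(\beta)\rangle|\le CM^3\ell_JJ^{-1/2}\,V(c)\,\|v\|_{C^2}.$$

*Here $C$ depends only on $s$, $L$, $\psi$ and the norms of $m_1$ and $m_2$. The threshold for $J$ is the one in Definition 1.*

*Proof.* See Appendix A.1. □

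**Theorem 1** (Nonparametric Identification). *Suppose that two structures both satisfy C1–C4 and have intercepts in $C^2[0,1]$. If they generate the same $g_1$, $g_2$ and $g_3$, then they have the same $\alpha$, $\beta$, $m_1$ and $m_2$.*

*Proof.* See Appendix A.1. □

## 3. Linear-Programming Estimator

### 3.1. From Moments to Quantiles

Fix an even function $\chi\in C_c^\infty(-1,1)$ that equals one near zero, and put

$$\omega_k(y)=\frac2\pi\,\chi\!\left(\frac{k+1}M\right)\int_{\arccos y}^{\pi}\sin((k+1)\theta)\sin\theta\,d\theta .$$

Then $|\omega_k(y)|\le C/(k+1)$. Let $F_M=\sum_{k\le M}\omega_k\mu_k$. Given estimates $\hat\mu_k$, define

$$\hat F=\sum_{k\le M}\omega_k\hat\mu_k,\qquad \hat\beta(\tau)=-\frac12+\int_{-1/2}^{1/2}1\{\hat F(y)<\tau\}\,dy. \tag{3.1}$$

The second formula is the rearrangement of Chernozhukov, Fernández-Val and Galichon (2010).

**Lemma 5** (Inversion). *Under C1, for large $M$ and all $\tau\in\mathcal T$, the error $|\hat\beta(\tau)-\beta(\tau)|$ is at most the Lebesgue measure of*

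$$\left\{|y|\le\tfrac12:\ |y-\beta(\tau)|\le C\big(M^{-s}+|\hat F(y)-F_M(y)|\big)\right\}.$$

*Proof.* See Appendix A.2. □

### 3.2. Convergence Speed

Let $J$ be the largest power of two not exceeding $n^{1/(8s+6)}$, and let $M=\lceil J^{1/(2s+12)}\rceil$. The estimator has three steps.

1. In each treatment arm, estimate $g_1$, $g_2$ and $g_3$ by averaging $Y$, $Y^2$ and $Y^3$ over a grid of squares of side $1/\lceil n^{1/4}\rceil$. Use zero on empty squares. Substitute into Lemma 1 to obtain $\hat G$ and $\hat\Gamma$.
2. Let $\hat c$ minimize the sample version $\hat V$ of (2.3) over paths. This is a linear program.
3. Put $\hat\mu_k=e_0'\hat G\hat c^k$ and apply (3.1).

No step uses the error distribution, the covariate density or the control functions.

**Theorem 2** (Generic Polynomial Rate). *Under C1–C4,*

$$\sup_{\tau\in\mathcal T}|\hat\beta(\tau)-\beta(\tau)|=O_p(n^{-\kappa}),\qquad \kappa=\frac{s}{(2s+12)(8s+6)} .$$

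*For each rich pair $(m_1,m_2)$, and hence for almost every pair, this holds uniformly over all $\alpha$, $\beta$, $\pi_X$ and error distributions allowed by C1–C3.*

*Proof.* See Appendix A.2. □

## 4. Optimal Convergence Speed

We now let $Z$ and $W$ take values in arbitrary spaces. Let $(p_j)_{j\ge0}$ and $(q_j)_{j\ge0}$ be fixed, uniformly bounded orthonormal sequences in $L^2(\nu_1)$ and $L^2(\nu_2)$, with $p_0=q_0=1$. Cosines give the additive model with scalar controls. Standardized coordinates $p_j(z)=z_j$ give a linear model with two blocks of regressors. Write $|c|_{(r)}^2=\sum_j(1+j)^{2r}c_j^2$.

*Condition C5* (Degree of ill-posedness). Let $a\ge2$ be an integer with $s\ge a+5$. For each $T\in\{A,B\}$ there is a linear map $T^+:H^a\to\ell^2$ with $TT^+f=f$. For all integers $r\in[a,s]$,

$$\|Tc\|_{H^r}\le L|c|_{(r-a)},\qquad |T^+f|_{(r-a)}\le L\|f\|_{H^r}.$$

This is a link condition in the spirit of Chen and Reiss (2011). The operators $A$ and $B$ are unknown and need not be injective.

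**Example 2.** Let $\nu_1$ be uniform on $[-1,2]$, and use the cosine basis. Let $m_1$ be the centered version of $(u-z)_+^{a-1}$. For $a=2$, the control has a piecewise linear effect whose kink moves with the rank. The operator $A$ integrates $\sum_{j\ge1}c_jp_j$ a total of $a$ times, multiplies by a constant and adds $c_0$. To invert it, extend $f$ to a function with compact support in $(-1,2)$ and differentiate $a$ times. Thus $A$ satisfies C5 for large $L$.

### 4.1. A One-Step Estimator

Suppose that $\pi_X$ is known. With $r$ as in Lemma 1, the variables

$$\frac{2(1-D)Y^rp_j(Z)q_k(W)}{r!\,\pi_X(X)},\qquad \frac{2(2D-1)Y^{r+1}p_j(Z)q_k(W)}{(r+1)!\,\pi_X(X)} \tag{4.1}$$

have means $G_{kj}$ and $\Gamma_{kj}$. Average them over the first half of the sample to obtain $\hat G$ and $\hat\Gamma$. Average them over the second half to obtain $\tilde G$ and $\tilde\Gamma$. Let $\hat\rho_l$ and $\tilde\rho_l$ be the corresponding residuals.

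Take $M=\lceil n^{1/(2s+4a)}\rceil$ and $J=\lceil n^{2/(s-a)}\rceil$. Call a path *admissible* if

$$\Big|\sum_{k}t_kc^k\Big|_{(r-a)}^2\le\Lambda^2\sum_k(1+k)^{2r}t_k^2\quad\text{for all }t\in\mathbb R^{M+1},\ r\in\{a,a+1,s\}. \tag{4.2}$$

Here $\Lambda$ is a sufficiently large constant that depends only on $a$, $s$ and $L$. With $\lambda_j=M^{-a}(1+j/M)$, define the dual pair of norms

$$|c|_*^2=\sum_j\lambda_j^2c_j^2,\qquad |\rho|_\circ^2=\sum_j\lambda_j^{-2}\rho_j^2 .$$

Let $\hat c$ minimize $\max_l|\hat\rho_l(c)|_\circ$ over admissible paths. This is a convex problem. Let $\hat b$ solve the same problem with $\hat G$ and $\hat\Gamma$ transposed. Put

$$\hat\mu_k=e_0'\tilde G\hat c^k-\sum_{l=0}^{k-1}(\hat b^{k-1-l})'\tilde\rho_l(\hat c), \tag{4.3}$$

and apply (3.1). The correction makes the bias a product of two first-stage errors, following the principle of debiased estimation with sample splitting (Chernozhukov et al., 2018).

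Let $\mathcal P$ be the set of structures that satisfy C1–C3 and C5 with the given $\pi_X$.

**Theorem 3** (Upper Bound). *For each $\tau\in\mathcal T$, uniformly over $\mathcal P$,*

$$\hat\beta(\tau)-\beta(\tau)=O_p\big(n^{-s/(2s+4a)}\big).$$

*Proof.* See Appendix A.3. □

**Remark.** The moments involve only indices up to $J$. Theorem 3 therefore also holds for linear models with at least $J$ regressors in each block, provided that their coefficient functions are the initial terms of sequences satisfying C5. Given any $\epsilon>0$, a number of regressors of order $n^\epsilon$ suffices when $s-a\ge2/\epsilon$.

### 4.2. Lower Bound

Let $\mathcal P_\sigma\subset\mathcal P$ consist of the structures in which $\varepsilon\sim\mathcal N(0,\sigma^2)$ independently of $(U,X)$.

**Theorem 4** (Lower Bound). *Fix $\sigma>0$ and $\tau\in\mathcal T$. Let $L$ be sufficiently large, given $a$, $s$, $\sigma$ and the bound on $(p_j)$ and $(q_j)$. Then there is $c>0$ such that, for all large $n$,*

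$$\inf_{\check\beta}\ \sup_{\mathcal P_\sigma}\ P\big(|\check\beta-\beta(\tau)|\ge c\,n^{-s/(2s+4a)}\big)\ge c,$$

*where the infimum is over all estimators.*

*Proof.* See Appendix A.3. □

The proof moves a small amount of probability between nearby ranks. It then changes the control functions so that the move is hidden from their local first moments and, to leading order, from their second moments. This is why the exponent contains $4a$.

## 5. Linear Models with Few Regressors

Consider now $Q_x(u)=d\beta(u)+z'\gamma(u)$, where $z\in\mathbb R^{d_x}$ collects all controls and the constant. Suppose that $\gamma$ is continuous, and that $u\mapsto z'\gamma(u)$ is nondecreasing and $L$-Lipschitz for every $z$ in the support. Let $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of $(U,X)$. The distribution of $X$ is arbitrary.

**Theorem 5** (Few Regressors). *Suppose that $\gamma$, $\sigma$ and the distribution of $X$ are known, and that $n\ge d_x+2$. There is $c>0$, depending only on $s$, $L$, $\sigma$ and $\tau_0$, such that*

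$$\inf_{\check\beta}\ \sup_{\beta\text{ satisfying C1}}P\Big(\sup_{\mathcal T}|\check\beta-\beta|\ge c\,r_n\Big)\ge\frac14,$$

*where*

$$r_n=\max\Big\{\lceil\log n\rceil^{-s(d_x+1)},\ \exp\big(-3s\sqrt{\log n\,\log(d_x+2)}\big)\Big\}.$$

*In particular, no polynomial rate in this norm is possible if $d_x=n^{o(1)}$.*

*Proof.* See Appendix A.4. □

Theorems 2 and 5 concern the same loss and the same class of treatment effects. Both hold the control functions fixed. Theorem 5 also covers any fixed polynomial specification in $Z$ and $W$, so the exceptional set in Theorem 2 cannot be removed.

## 6. Conclusion

The difficulty of correcting a quantile regression for a noisy outcome depends on how the covariates interact with the rank. A fixed number of linear controls leaves the logarithmic barrier in place. Two generic additive controls act as measurements of the rank and give a polynomial rate, without a model for the error distribution. Under a link condition and a known design, the optimal rate is $n^{-s/(2s+4a)}$. The best generic exponent, adaptation to $(a,s)$ and confidence intervals remain open.

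## Appendix A. Proofs of Lemmas and Theorems

### A.1. Lemmas and Theorems in Section 2

**Proof of Lemma 1.** Let $v_i(u,d)=E[\varepsilon^i\mid U=u,D=d]$. By C3, the difference $g_i(x)-\int Q_x(u)^i\,du$ vanishes for $i\le1$. It equals $\int v_2\,du$ for $i=2$ and $\int(3v_2Q_x+v_3)\,du$ for $i=3$. The former depends on $d$ alone. The latter is a function of $(d,z)$ plus a function of $(d,w)$.

Each formula in the lemma applies to some $g_i$ a contrast in exactly $i$ of the three arguments. Such a contrast annihilates any function that omits one of those arguments, so the error terms disappear. In the expansion of $Q_x^i$, only the product of the $i$ corresponding summands survives. It occurs $i!$ times. □

**Proof of Lemma 3.** For fixed $J$ and $f$, the minimum of $\|Ac-f\|$ over $|c|_1\le\ell_J$ is continuous in $m_1$. The requirement at a given $J$ therefore defines a closed set, and the set of rich functions is Borel.

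For $J=2,4,8,\dots$, let $K=\lfloor\sqrt{J/2}\rfloor$. Choose disjoint sets $I_{J,k}\subset\{1,\dots,J\}$, $0\le k<K$, with

$$|I_{J,k}|=\Big\lfloor \frac{J}{2(k+1)^2}\Big\rfloor\ge \frac{J}{4(k+1)^2}.$$

This is possible because $\sum_k(k+1)^{-2}<2$. With independent symmetric signs $\eta_{J,j}$, define

$$\xi(z,u)=\sum_J\frac{J^{-s}}{(\log J)^2}\sum_{k<K}\ \sum_{j\in I_{J,k}}\eta_{J,j}\,\psi(Jz-j+1)\cos(\pi ku).$$

The bumps at level $J$ have disjoint supports, and $k\le J$. So that level has $C^s$ norm at most $C(\log J)^{-2}$, which is summable over powers of two. Hence $\xi$ is a continuous $\mathcal M$-valued function of the signs, and its range is compact.

Fix $m\in\mathcal M$ and take $m_1=m+\xi$. For $j\in I_{J,k}$,

$$A_j(u)=(\log J)^{-2}\eta_{J,j}\cos(\pi ku)+A_j^0(u).$$

The term $A_j^0$ comes from $m$ and the other levels. It is bounded by a constant depending on $m$, and it is independent of the signs at level $J$. Put

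$$h^k=\frac{(\log J)^2}{|I_{J,k}|}\sum_{j\in I_{J,k}}\eta_{J,j}e_j .$$

Then $|h^k|_1=(\log J)^2$ and $Ah^k=\cos(\pi k\,\cdot)+\zeta_k$. Orthogonality of the signs gives

$$E\|\zeta_k\|\le C(\log J)^2(k+1)J^{-1/2}.$$

Thus $\Xi_J=\sum_{k<K}(k+1)^{-2}\|\zeta_k\|$ has mean at most $C(\log J)^3J^{-1/2}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\Xi_J\le(\log J)^5J^{-1/2}$ for all large $J$.

Now let $\|f\|_{C^2}\le1$, and write $f=\sum_kf_k\cos(\pi k\,\cdot)$. Two integrations by parts give $|f_k|\le C(k+1)^{-2}$. The vector $c=\sum_{k<K}f_kh^k$ satisfies

$$|c|_1\le C(\log J)^2,\qquad \|Ac-f\|\le C\,\Xi_J+CK^{-3/2}.$$

So $m+\xi$ is almost surely rich. For pairs, use two independent copies of $\xi$. □

**Proof of Lemma 4.** (1) Take $\bar c^0=e_0$. For $1\le k\le M$, richness of $m_1$ and (2.1) give $\bar c^k$ with

$$|\bar c^k|_1\le CM^2\ell_J,\qquad \|A\bar c^k-P_k(\beta)\|\le CM^2\ell_JJ^{-1/2}.$$

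The $P_k$ satisfy the recursion exactly, so $\|R_l(\bar c)\|\le CM^2\ell_JJ^{-1/2}$. The $B_j$ are bounded, so $|\rho_l(\bar c)|_\infty\le C\|R_l(\bar c)\|$. This proves (1).

(2) Let $f=vP_i(\beta)$ with $i\le M$. Then $\|f\|_{C^2}\le CM^2\|v\|_{C^2}$. Richness of $m_2$ gives a vector $b$ with $|b|_1\le\ell_J\|f\|_{C^2}$ and $\|Bb-f\|\le\ell_JJ^{-1/2}\|f\|_{C^2}$. The $A_j$ are bounded, so $\|R_l(c)\|\le CV(c)$. By the first identity in (2.2),

$$|\langle f,R_l\rangle|\le|b|_1|\rho_l|_\infty+\|Bb-f\|\,\|R_l\|\le C\ell_JJ^{-1/2}V(c)\|f\|_{C^2}.$$

Sum over the at most $M$ terms in the second identity. □

**Proof of Theorem 1.** By Lemma 1, the two structures share the criterion $V$. Fix $M$. For each large $J$, take a path $\bar c$ with $V(\bar c)\le C\ell_J$. By Lemma 4(2), in either structure,

$$\langle v,P_k(\beta)\rangle=\lim_{J\to\infty}\sum_j\bar c^k_j\langle v,A_j\rangle,\qquad v\in C^2,\ k\le M. \tag{A.1}$$

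Take $v=1$. Since $\langle1,A_j\rangle=G_{0j}$ and $M$ is arbitrary, the structures share every $\mu_k$. They therefore share $\beta$.

Polynomials in $\beta$ are dense in $L^2[0,1]$. So by (A.1), a $C^2$ function $v$ is determined by the numbers $\langle v,A_j\rangle$, through a formula common to both structures. For $j\ge1$,

$$\int g_1(0,z,w)\,dz=\langle\alpha+m_2(w,\cdot),1\rangle,$$

$$\int g_2(0,z,w)p_j(z)\,dz=2\langle\alpha+m_2(w,\cdot),A_j\rangle+\int\|m_1(z,\cdot)\|^2p_j(z)\,dz .$$

Subtracting averages over $w$ gives the required numbers for $v=m_2(w,\cdot)$. This identifies $m_2$, and $m_1$ follows by symmetry. The same two equations then give the numbers for $v=\alpha$. □

### A.2. Lemmas and Theorems in Section 3

**Proof of Lemma 5.** Let $F$ be the distribution function of $\beta(U)$. Put $f(\theta)=F'(\cos\theta)$ on $[0,\pi]$, and extend $f$ to an odd, $2\pi$-periodic function. It is bounded and vanishes near $\pi$. A change of variables gives $\mu_k=\int_0^\pi f(\theta)\sin((k+1)\theta)\,d\theta$.

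Let $K$ be the Schwartz function with Fourier transform $\chi$, and put $K_M=MK(M\,\cdot)$. It integrates to one, and all its higher moments vanish. With $\theta_y=\arccos y$,

$$F_M(y)-F(y)=\int_{\theta_y}^\pi(K_M*f-f)(\theta)\sin\theta\,d\theta .$$

Let $\Psi(\theta)=\int_0^\theta\sin(\theta-t)f(t)\,dt$, so that $\Psi''+\Psi=f$. Let $\Delta=K_M*\Psi-\Psi$. The integrand above is $(\Delta''+\Delta)\sin\theta$, and therefore

$$F_M(y)-F(y)=\big[\Delta'\sin\theta-\Delta\cos\theta\big]_{\theta_y}^{\pi}.$$

The functions $\Psi$, $\Psi'$ and $\Psi''$ grow at most linearly, so $|F_M-F|\le C/M$ everywhere.

Suppose that $|y-\beta(\tau)|\le\tau_0/(2L)$. Then $y$ is at least $\tau_0/(2L)$ away from $\beta(0)$ and $\beta(1)$. So $\Psi$ has bounded $C^{s+1}$ norm on fixed neighborhoods of $\theta_y$ and $\pi$. Taylor's theorem, the vanishing moments and the rapid decay of $K$ give $|F_M(y)-F(y)|\le CM^{-s}$.

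By C1, $|F(y)-\tau|\ge c_1|y-\beta(\tau)|$ for $|y|\le1/2$, where $c_1=\min(1/L,\tau_0)$. For large $M$, the two bounds above imply

$$|F_M(y)-F(y)|\le CM^{-s}+\tfrac12c_1|y-\beta(\tau)| .$$

The indicators $1\{\hat F(y)<\tau\}$ and $1\{F(y)<\tau\}$ can differ only if $|\hat F(y)-F(y)|\ge|F(y)-\tau|$. Such a point $y$ belongs to the stated set. Finally, (3.1) returns $\beta(\tau)$ when $\hat F$ is replaced by $F$. □

**Proof of Theorem 2.** For $r\le3$, the function $g_r$ is bounded and Lipschitz in $(z,w)$, and $Y^r$ has bounded conditional variance. Under these conditions, the partitioning estimator on squares of side $h$ has mean integrated squared error at most $C\{h^2+(nh^2)^{-1}\}$ under the design distribution (Györfi et al., 2002, Theorem 4.3). Apply this in each arm and use $\pi_X\ge1/L$. We obtain $\|\hat g_r-g_r\|_{L^2(\nu)}=O_p(n^{-1/4})$.

Let $\delta$ be the largest error in an entry of $\hat G$ or $\hat\Gamma$. Since $\|p_j\|\le J^{s+1/2}$,

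$$\delta=O_p(J^{2s+1}n^{-1/4})=O_p(J^{-1/2}).$$

For every path, $|\hat V(c)-V(c)|\le4\delta J^{1/2}\max_k|c^k|_1$. So each of $V$ and $\hat V$ is at most $1+4\delta J^{1/2}$ times the other. By Lemma 4(1), $V(\hat c)=O_p(M^2\ell_J)$. Lemma 4(2) with $v=1$ now gives

$$\max_{k\le M}|\hat\mu_k-\mu_k|\le(\delta+CM^3\ell_JJ^{-1/2})V(\hat c)=O_p(M^{-s-1}\ell_J^2),$$

because $J^{1/2}\asymp M^{s+6}$. Since $\sum_k|\omega_k|\le C\log M$, we have $\sup|\hat F-F_M|=O_p(M^{-s})$. Apply Lemma 5 and note that $M^{-s}\asymp n^{-\kappa}$. The constants and thresholds depend on the structure only through $L$ and $(m_1,m_2)$. □

### A.3. Theorems in Section 4

**Proof of Theorem 3.** Put $a_1=a+1$ and $\|f\|_*=\|f\|+M^{-a_1}\|f\|_{H^{a_1}}$. The Sobolev interpolation inequality gives $\|f\|_{H^r}\le CM^r\|f\|_*$ for $r\le a_1$. Together with C5, (2.1) and Leibniz's rule, this yields

$$|B^+f|_*\le C\|f\|_*,\qquad \|fP_i(\beta)\|_*\le C\|f\|_*\quad(i\le M). \tag{A.2}$$

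Let $\Pi_J$ keep the coordinates $0,\dots,J$. By C5 and the choice of $J$,

$$\|f-T\Pi_JT^+f\|\le L^2J^{a-s}\|f\|_{H^s}\le CM^{-4s-8a}\|f\|_{H^s},\qquad T\in\{A,B\}. \tag{A.3}$$

*Step 1: Sampling error.* Let $\Theta$ be a fixed matrix with Frobenius norm $\|\Theta\|_F$. Group the terms (4.1) by $r$. Orthonormality, C2 and C3 give

$$\operatorname{Var}\Big(\sum_{j,k}\Theta_{kj}\hat G_{kj}\Big)\le C\|\Theta\|_F^2/n. \tag{A.4}$$

The same holds for $\hat\Gamma$, $\tilde G$ and $\tilde\Gamma$. Define

$$\delta^2=\sum_{j,k}\lambda_j^{-2}\lambda_k^{-2}\big\{(\hat G-G)_{kj}^2+(\hat\Gamma-\Gamma)_{kj}^2\big\}.$$

Since $\sum_j\lambda_j^{-2}\le CM^{2a+1}$, we have $E\delta^2\le CM^{4a+2}/n\le CM^{2-2s}$. The event $\{\delta\le K_0M^{1-s}\}$ therefore has probability at least $1-C/K_0^2$. We work on this event from now on, and constants may depend on $K_0$.

*Step 2: The fitted residuals.* Let $\theta=\arccos\beta$. Then

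$$\sum_kt_kP_k(\beta)=\frac1{\sin\theta}\sum_kt_k\sin((k+1)\theta).$$

By C1, $\theta$ has bounded $C^s$ norm, and $|\theta'|$ and $\sin\theta$ are bounded below. A change of variables and Parseval's identity give

$$\Big\|\sum_kt_kP_k(\beta)\Big\|_{H^r}^2\le C\sum_k(1+k)^{2r}t_k^2,\qquad r\le s .$$

So the path with $\bar c^0=e_0$ and $\bar c^k=\Pi_JA^+P_k(\beta)$ for $k\ge1$ is admissible when $\Lambda$ is large. Since $\|Bb\|\le LM^a|b|_*$, (2.2) and (A.3) give

$$|\rho_l(\bar c)|_\circ\le LM^a\|R_l(\bar c)\|\le CM^{1-s}.$$

Every admissible path has $|c^k|_*\le C$. By the Cauchy–Schwarz inequality, $|\hat\rho_l(c)-\rho_l(c)|_\circ\le C\delta$. Comparing $\hat c$ with $\bar c$, we obtain $\max_l|\rho_l(\hat c)|_\circ\le CM^{1-s}$.

Write $R_l=R_l(\hat c)$ and $E_k=A\hat c^k-P_k(\beta)$. Admissibility, C5 and interpolation give

$$\|R_l\|\le CM^a,\qquad \|E_k\|_{H^r}\le CM^{\max(r,a)}\quad(r\le s). \tag{A.5}$$

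Let $f$ satisfy $\|f\|_{H^s}\le CM^{s+a}$, and take $b=\Pi_JB^+f$. Then $\langle f,R_l\rangle=b'\rho_l(\hat c)+\langle f-Bb,R_l\rangle$. By (A.2), (A.3) and (A.5),

$$|\langle f,R_l\rangle|\le C\big(M^{1-s}\|f\|_*+M^{-3s}\big). \tag{A.6}$$

*Step 3: First-stage accuracy.* By (A.5) and (2.1), we may take $f=E_kP_i(\beta)$ in (A.6). Put $\eta=M^{2-s}$. Then (2.2) and (A.2) give

$$\|E_k\|^2=\sum_{l<k}\langle E_kP_{k-1-l}(\beta),R_l\rangle\le C(\eta\|E_k\|_*+\eta^2).$$

Interpolation and (A.5) give $\|E_k\|_*\le C(\|E_k\|+\|E_k\|^{1-a_1/s})$. Combining the two inequalities yields $\|E_k\|\le C\eta^{s/(s+a_1)}$. Hence

$$\|E_k\|_*\le C\eta^{(s-a_1)/(s+a_1)}\le CM^{-2}.$$

The last step uses $(s-2)(s-a_1)\ge4(s-2)\ge2(s+a_1)$, which holds because $s\ge a_1+4$.

Now exchange the roles of $A$ and $B$. The functions $E_i^B=B\hat b^i-P_i(\beta)$ satisfy $\|E^B_i\|_*\le CM^{-2}$ and $\|E^B_i\|_{H^s}\le CM^s$.

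*Step 4: Bias.* Condition on the first half of the sample. By (2.2), the conditional mean of (4.3) is

$$\mu_k-\sum_{l<k}\langle E^B_{k-1-l},R_l\rangle .$$

By (A.6) and Step 3, each term of the sum is at most $CM^{-s-1}$ in absolute value. Since $|\omega_k|\le C/(k+1)$, the conditional mean of $\hat F(y)$ is within $CM^{-s}$ of $F_M(y)$.

*Step 5: Variance.* The statistic $\hat F(y)$ is linear in $(\tilde G,\tilde\Gamma)$. Its coefficient matrices are fixed linear combinations of

$$e_0\Big(\sum_k\omega_k\hat c^k\Big)'\qquad\text{and}\qquad\sum_{i+l<M}\omega_{i+l+1}\,\hat b^i(\hat c^{\,l+j})',\quad j\in\{-1,0,1\}.$$

By (4.2) with $r=a$, the matrices with columns $(1+l)^{-a}\hat c^l$ and $(1+i)^{-a}\hat b^i$ have operator norm at most $\Lambda$. So the squared Frobenius norms of the coefficient matrices are at most

$$CM^{2a}+C\sum_{i+l<M}\frac{(1+i)^{2a}(2+l)^{2a}}{(i+l+2)^2}\le CM^{4a}.$$

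By (A.4), the conditional variance of $\hat F(y)$ is at most $CM^{4a}/n\le CM^{-2s}$.

Lemma 5, Fubini's theorem and Chebyshev's inequality now bound the conditional mean of $|\hat\beta(\tau)-\beta(\tau)|$ by

$$\int\min\Big\{1,\frac{CM^{-2s}}{(y-\beta(\tau))^2}\Big\}\,dy\le CM^{-s}.$$

Since $K_0$ is arbitrary, the theorem follows. □

**Proof of Theorem 4.** The constants in this proof do not depend on $L$.

*Step 1: The first structure.* Take an orthonormal wavelet basis $(\phi_j)_{j\ge1}$ of $L^2[0,1]$ with regularity above $s$, ordered from coarse to fine (Cohen, Daubechies and Vial, 1993). For $r\le s$ it satisfies

$$\Big\|\sum_jc_j\phi_j\Big\|_{H^r}\asymp|c|_{(r)},\qquad \sum_{2^i\le j<2^{i+1}}|\phi_j^{(r)}|\le C2^{i(r+1/2)}.$$

Set $A_j=B_j=(1+j)^{-a}\phi_j$ for $j\ge1$. Put $m_1=\sum_{j\ge1}p_jA_j$ and $m_2=\sum_{j\ge1}q_jB_j$. Then C5 holds for large $L$. The $u$-derivatives of $m_1$ and $m_2$ up to order $a-1$ are uniformly bounded. Let $\beta(u)=u/2-1/4$. Let $\alpha$ be linear and steep enough that $Q_x'\ge1$ for all $x$.

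Put $h=n^{-1/(2s+4a)}$ and $I=[\tau-h,\tau+h]$. On $I$, write $Q_x=P+N$, where $P$ is the Taylor polynomial of degree $a-1$ at $\tau$. Wavelet level $i$ contributes at most $C\min(h^a2^{i/2},h^{a-1}2^{-i/2})$ to $|N|$. Summing over levels gives, uniformly in $x$,

$$|N|\le C\epsilon,\qquad \epsilon=h^{a-1/2}.$$

*Step 2: A local transformation.* In this step, functions and integrals refer to the coordinate $t=(u-\tau)/h\in[-1,1]$. Choose $\eta_0\in C_c^\infty(-1,1)$, orthogonal to polynomials of degree at most $2s$, with $\int_{-1}^0\eta_0\ne0$. The derivative of order $2s+1$ of a suitable bump has these properties. Put $\eta=\vartheta\eta_0$, where $\vartheta=h^{s-1}$.

Choose $\varphi_0,\dots,\varphi_{s-1}\in C_c^\infty(-1,1)$ with $\int t^i\varphi_k=1\{i=k\}$ for $0\le i,k<s$. Define a projection onto polynomials and its adjoint by

$$\Pi f=\sum_it^i\int f\varphi_i,\qquad \Pi^*f=\sum_i\varphi_i\int t^if .$$

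Then put

$$Kf=\tfrac12\{\eta f+\eta\,\Pi f-\Pi^*(\eta f)\},\qquad Sf=\frac{f+Kf}{1+\eta}.$$

Let $p$ be a polynomial of degree less than $s$. We have $\Pi p=p$, $\Pi^*(\eta p)=0$ and $\int\eta p\,\Pi f=0$. Consequently,

$$Sp=p,\qquad \int p\,Kf=0,\qquad 2\int f\,Kf=\int\eta f^2. \tag{A.7}$$

The function $Sf-f$ has compact support in $(-1,1)$. The operator $S-\mathrm{Id}$ has norm at most $C\vartheta$ on $H^r(-1,1)$ and on $C^r[-1,1]$ for $r\le s$.

*Step 3: The second structure.* Return to the coordinate $u$, with $Sf=f$ and $\eta=0$ outside $I$. Since $S-\mathrm{Id}$ annihilates polynomials of degree less than $s$, we may subtract a Taylor polynomial from $f$ before rescaling. This gives

$$\|Sf-f\|_{H^r}\le C\vartheta\|f\|_{H^r}\quad(1\le r\le s),\qquad \|(Sf-f)'\|_\infty\le C\vartheta\|f'\|_\infty .$$

So for large $n$, the operators $S$ and $S^{-1}$ are uniformly bounded on these Sobolev spaces, and $SQ_x$ is increasing.

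Let $\Phi(u)=\int_0^u(1+\eta)$. This is a diffeomorphism of $[0,1]$. Both $\Phi$ and $\Phi^{-1}$ have bounded $C^s$ norms, and their first derivatives lie in $[1/2,2]$. Also $|\Phi(\tau)-\tau|=ch^s$.

Define the second structure by applying $f\mapsto(Sf)\circ\Phi^{-1}$ to each of $\alpha$, $\beta$, $m_1(z,\cdot)$ and $m_2(w,\cdot)$. This linear map fixes constants. It and its inverse are uniformly bounded on $H^r$ for $a\le r\le s$. Hence both structures belong to $\mathcal P_\sigma$ for large $L$. Since $\beta$ is linear, the new effect is $\beta\circ\Phi^{-1}$. It differs from $\beta$ at $\tau$ by at least $ch^s$.

*Step 4: Comparing the likelihoods.* Fix $(x,y)$, and let $\Psi(q)$ be the $\mathcal N(q,\sigma^2)$ density at $y$. Put

$$\bar\Psi(y)=\max_{k\le2a}\ \sup_{|q|\le C}|\Psi^{(k)}(q)| .$$

By a change of variables and $SP=P$, the two conditional densities of $Y$ differ by

$$h\int_{-1}^1\big\{\Psi(P+SN)(1+\eta)-\Psi(P+N)\big\}\,dt. \tag{A.8}$$

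We have $|\partial_t^iP|\le Ch^i$ and $|KN|+|SN-N|\le C\vartheta\epsilon$. Expand $\Psi$ around $P$ to second order. The integral splits into four terms.

- The term of order zero is $\int\Psi(P)\eta$. Expand $\Psi(P)$ in $t$ to degree $2a-1$. The vanishing moments of $\eta$ bound the term by $C\bar\Psi\vartheta h^{2a}$.
- The term of order one is $\int\Psi'(P)KN$. Expand $\Psi'(P)$ in $t$ to degree $a$. By (A.7), the term is at most $C\bar\Psi\vartheta\epsilon h^{a+1}$.
- The term of order two is $\frac12\int\Psi''(P)\{(SN)^2(1+\eta)-N^2\}$. The expression in braces is $2N\,KN-\eta N^2+O(\vartheta^2\epsilon^2)$. Its leading part is $O(\vartheta\epsilon^2)$ and integrates to zero by (A.7). Since $\Psi''(P)$ varies by at most $C\bar\Psi h$, the term is at most $C\bar\Psi\vartheta\epsilon^2(h+\vartheta)$.
- At an increment of size $O(\epsilon)$, the Taylor remainder is $O(\bar\Psi\epsilon^3)$, and its derivative in the increment is $O(\bar\Psi\epsilon^2)$. So the remainders contribute at most $C\bar\Psi\vartheta\epsilon^3$.

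Since $\vartheta\le h$ and $a\ge2$, each bound is at most $C\bar\Psi\vartheta h^{2a}$. Thus (A.8) is at most $C\bar\Psi(y)h^{s+2a}$ in absolute value.

The conditional density under the first structure is at least $\inf_{|q|\le C}\Psi(q)$. The ratio of $\bar\Psi(y)^2$ to this infimum is integrable in $y$. So the chi-squared divergence for one observation is at most $Ch^{2s+4a}=C/n$. The Kullback–Leibler divergence between the two samples is then at most $C$.

Any test between two distributions with divergence at most $C$ errs with probability at least $e^{-C}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). The two values of $\beta(\tau)$ differ by at least $ch^s$, which proves the theorem. □

### A.4. The Theorem in Section 5

**Proof of Theorem 5.** Fix an integer $k\ge1$. Let $I\subset\mathcal T$ be an interval with left endpoint $u_0$ and length $h=c_0n^{-1/k}$, where

$$c_0=\min\{1/2,\ \sigma/(L+1),\ 1-2\tau_0\}.$$

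Let $N$ be the number of monomials of degree less than $k$ in $d_x+1$ variables. Then $N\le\min\{k^{d_x+1},(d_x+2)^k\}$.

Divide $I$ into $N+1$ equal parts. Inside the $i$th part, place a smooth bump $\varphi_i$ of height $c(h/N)^s$ and $C^s$ norm at most $1/4$. For $t\in\mathbb R^{N+1}$ with $|t|_\infty=1$, the function

$$\beta_t(u)=u/2-1/4+\sum_it_i\varphi_i(u)$$

satisfies C1 and is 1-Lipschitz. Map $t$ to the integrals over $I$ of the $N$ monomials in $(\beta_t(u),\gamma(u))$. This map is continuous from an $N$-sphere to $\mathbb R^N$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm t$.

The two corresponding structures agree outside $I$. On $I$, we have $|Q_x(u)-Q_x(u_0)|\le(L+1)h$, and $Q_x(u_0)$ does not depend on $t$. Expand the $\mathcal N(Q_x(u),\sigma^2)$ density in its mean, around $Q_x(u_0)$, to degree $k-1$. The polynomial part has the same integral over $I$ in both structures.

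The $k$th derivative of the normal density has $L^1$ norm at most $\sigma^{-k}\sqrt{k!}$. So for every $x$, the two conditional densities of $Y$ have $L^1$ distance at most

$$2h\{(L+1)h/\sigma\}^k\le1/n .$$

The two samples therefore have total variation distance at most $1/2$. Any test errs with probability at least $1/4$ under one of them. On the other hand,

$$\sup_{\mathcal T}|\beta_t-\beta_{-t}|\ge c\,(n^{1/k}N)^{-s}.$$

The choice $k=\lceil\log n\rceil$ gives the first term of $r_n$. The choice $k=\lceil\sqrt{\log n/\log(d_x+2)}\,\rceil$ gives

$$n^{1/k}N\le\exp\big(3\sqrt{\log n\,\log(d_x+2)}\big),$$

because $d_x+2\le n$. This gives the second term. □
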